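# A short proof of the convolution formula for the Laplace transform of volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curato, Mancino and Recchioni (2018) recover the Laplace transform of the volatility of a Brownian semimartingale as a Bohr convolution of the transform of its returns. We prove their formula by reducing it to indicator integrands, for which it is a Gaussian variance computation. The stochastic calculus involved is just the Itô isometry and the density of simple processes. We obtain convergence in $L^1$ under exponentially weighted second moment conditions implied by the original hypotheses. A discrete bilinear bound also gives short proofs of their two limit theorems for the Laplace estimator, at interior times and for continuous coefficients. Consistency holds under the original moment and sampling conditions. Stable asymptotic normality holds on a regular grid, with a frequency cut-off proportional to the sample size and an undersmoothing bandwidth much larger than the mesh, and it allows leverage.

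*JEL classification:* C14, C58

*Keywords:* Laplace transform; Bohr convolution; Spot volatility; Gaussian quadratic forms; Stable convergence

## 1. Introduction

Harmonic analysis offers a way to measure volatility without differentiating the quadratic variation. In the method of Malliavin and Mancino (2002, 2009), the Fourier coefficients of the volatility are averages of products of Fourier coefficients of the returns. Curato, Mancino and Recchioni (2018), henceforth CMR, established the corresponding identity for the Laplace transform on a half line. This is their main result (CMR, Theorem 2.1). From it they derived a spot volatility estimator and proved its consistency and asymptotic normality (CMR, Theorems 3.1 and 3.4).

A closely related result is due to Dzhaparidze and Spreij (1994). They showed that averages of the periodogram of a semimartingale, over suitable frequency distributions, converge to its quadratic variation. Azmoodeh and Valkeila (2013) extended this to mixed Brownian–fractional Brownian motion. The proofs in these two papers, in Malliavin and Mancino (2009) and in CMR follow a common plan. Itô's formula expands the product of two transforms, the frequency average is moved inside the resulting iterated stochastic integral, and that integral is shown to vanish. In CMR the last step requires fourth moments and the Burkholder–Davis–Gundy inequality.

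We avoid the expansion altogether. The error in the convolution formula is a bilinear function of the two integrands, and the Itô isometry bounds it uniformly in the cut-off frequency. It is therefore enough to consider simple processes. Their random coefficients factor out of the error, and what remains is the variance of a product of two Gaussian variables. The proof contains no Itô formula, iterated integral, stochastic Fubini theorem or martingale moment inequality, and it needs no fourth moment of the volatility.

The estimator can be handled in the same spirit. One bilinear inequality, which does use the Burkholder–Davis–Gundy inequality, gives consistency and reduces the central limit theorem to a quadratic form in Brownian increments. The eigenvalue criterion for such forms then replaces the bracket computations and the martingale limit theorem of Jacod (1997) used by CMR. Their assumption that the volatility is independent of the Brownian motion is not needed. For the Fourier estimator, a central limit theorem with leverage is proved by Mancino, Mariotti and Toscano (2022).

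The individual tools are classical, and our contribution is their use to shorten these proofs. Extension from simple processes is the device behind the Itô integral itself, and the Gaussian moment formula is that of Isserlis (1918). We remove the drift by Plancherel's theorem, as Malliavin and Mancino (2009) and CMR do. Freezing the volatility on a short window is standard (see Jacod and Protter, 2012), as is the eigenvalue criterion (see de Jong, 1987). Our argument for stable convergence is a mixing argument in the sense of Rényi (1958) and Aldous and Eagleson (1978). The constant in the asymptotic variance was found by Clément and Gloter (2011).

Section 2 states the convolution formula, Section 3 treats the estimator and Section 4 concludes. Appendix A gives the proofs. The lemmas in Appendix B are needed only for Section 3.

## 2. The Laplace transform of volatility

Let $W$ be a Brownian motion with respect to a filtration $(\mathcal F_t)_{t\le0}$ satisfying the usual conditions. Only increments of $W$ are used. The log-price satisfies

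$$dp(t)=\sigma(t)\,dW(t)+b(t)\,dt. \tag{1}$$

The hypotheses of CMR are:

**(H.1)** $\sigma$ and $b$ are adapted and have almost surely continuous paths;

**(H.2)** $E\int_{-\infty}^0e^{\alpha t}\big(\sigma^4(t)+b^2(t)\big)\,dt<\infty$ for every $\alpha>0$.

Fix $a>0$ and put $\sigma_a(t):=e^{at}\sigma(t)$ and $b_a(t):=e^{at}b(t)$. We need only the following condition:

**(H)** $\sigma$ and $b$ are progressively measurable, $E\int_{-\infty}^0(\sigma_a^2+b_a^2)\,dt<\infty$, and $\int_{-\infty}^0|b_a|\,dt<\infty$ a.s.

Hypotheses (H.1) and (H.2) imply (H), because $\sigma^2\le1+\sigma^4$ and $|b|\le1+b^2$. For real $s$, define

$$\mathcal L(dp)(a+\mathrm is):=\int_{-\infty}^0e^{(a+\mathrm is)t}\,dp(t).$$

**Theorem 2.1.** *Assume (H), which holds in particular under (H.1) and (H.2). Then, as $R\to\infty$,*

$$\frac1{2R}\int_{-R}^R\mathcal L(dp)(a+\mathrm is)\,\overline{\mathcal L(dp)(a+\mathrm is+\mathrm iv)}\,ds\;\longrightarrow\;\int_{-\infty}^0\sigma^2(t)\,e^{(2a-\mathrm iv)t}\,dt \tag{2}$$

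*in $L^1(P)$, uniformly in $v\in\mathbb R$. In particular, (2) holds in probability for every $v$.*

The last assertion is Theorem 2.1 of CMR.

**Remark 2.2.** Convergence in probability requires no moments. For progressively measurable coefficients, it holds for each $v$ as soon as $\int_{-\infty}^0(\sigma_a^2+|b_a|)\,dt<\infty$ a.s. The short localization argument follows the proof of Theorem 2.1.

**Remark 2.3.** On $[0,2\pi]$ one may average over integer frequencies and use Parseval's identity in place of Plancherel's. The same proof then gives the Fourier formula of Malliavin and Mancino (2009, Corollary 2.4). In both settings, the density argument supplies no rate of convergence for a general $\sigma$.

## 3. The Laplace estimator of volatility

Let $t_0<\dots<t_n$ be deterministic observation times depending on $n$, numbered from left to right. For $0\le i<n$ write

$$I_i:=(t_i,t_{i+1}],\qquad \Delta_i:=t_{i+1}-t_i,\qquad \delta_i(p):=p(t_{i+1})-p(t_i),$$

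and let $\rho:=\max_i\Delta_i$. Set $\varphi(x):=\sin x/x$, with $\varphi(0)=1$, and $u_h(x):=h^{-1}(1-|x|/h)_+$. The estimator of CMR, with cut-off $R=R_n$ and bandwidth $h=h_n$, is

$$\widehat\sigma_a^2(t):=\sum_{i,j}\delta_i(p)\,\delta_j(p)\,e^{a(t_i+t_j)}\,\varphi\big(R(t_i-t_j)\big)\,u_h(t-t_j). \tag{3}$$

### 3.1. Asymptotic properties

We first take $t_n=0$ and let $t_0\to-\infty$.

**Theorem 3.1.** *Assume (H.1), (H.2) and $\sup_{u\le0}E[\sigma_a^4(u)]<\infty$. If $h\to0$, $\rho/h\to0$ and $Rh\to\infty$, then $\widehat\sigma^2_a(t)\to\sigma_a^2(t)$ in probability for every $t<0$.*

CMR assume that $\rho/h\to0$ and $R\rho\to c_\rho>0$, which imply $Rh\to\infty$. Their moment condition (13) implies ours.

Next consider model (1) on $[0,T]$, with $t_i=iT/n$ and $a=0$, and write $\widehat\sigma^2$ for (3). Let $\omega_\sigma$ be the modulus of continuity of $\sigma$ on $[0,T]$. For $c>0$ define

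$$\tilde c:=\frac{cT}{\pi},\qquad r:=\tilde c-\lfloor\tilde c\rfloor,\qquad \eta(c):=\frac{r(1-r)}{2\tilde c^{\,2}}.$$

**Theorem 3.2.** *Let $\sigma$ and $b$ be adapted and almost surely continuous on $[0,T]$. Suppose that $R/n\to c\in(0,\infty)$, $h\to0$, $nh\to\infty$, and $\sqrt{nh}\,\omega_\sigma(h)\to0$ in probability. Then, for every $t\in(0,T)$,*

$$\sqrt{\frac{nh}{T}}\,\big(\widehat\sigma^2(t)-\sigma^2(t)\big)\longrightarrow\sqrt{\tfrac43\big(1+2\eta(c)\big)}\;\sigma^2(t)\,Z$$

*stably in law, where $Z$ is a standard normal variable independent of the original probability space.*

**Remark 3.3.** Theorem 3.4 of CMR assumes $\omega_\sigma(h)=O_p(\sqrt{h|\log(T/h)|})$ and $h=O(n^{-1/2}/\log n)$. Together with $nh\to\infty$, these give $\sqrt{nh}\,\omega_\sigma(h)=O_p((\log n)^{-1/2})$. Hence Theorem 3.2 covers their result, without the independence of $\sigma$ and $W$.

**Remark 3.4.** The conditions $t<0$ in Theorem 3.1 and $nh\to\infty$ in Theorem 3.2 are used in the proofs of CMR but are not displayed in their statements. Neither can be omitted. At $t=0$ only half of the kernel meets the data, and the limit is $\sigma^2(0)/2$. If $t=T/2$, $n$ is odd and $h<T/(2n)$, the estimator is identically zero.

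## 4. Conclusions

The convolution formula for Brownian semimartingales follows from a uniform bilinear bound and its validity for indicator integrands. A discrete bilinear bound yields consistency of the Laplace estimator and reduces its stable limit theorem to constant volatility, under the assumptions of Section 3. Jumps and microstructure noise are outside the scope of this paper.

## Appendix A. Proofs

**Proof of Theorem 2.1.** Let $\mathcal H$ be the space of real progressively measurable processes on $(-\infty,0]$ with $\|f\|^2:=E\int f^2dt<\infty$. Write $\widehat f(s):=\int e^{\mathrm ist}f(t)\,dt$ for integrable $f$. For $f,g\in\mathcal H$ put

$$F_f(s):=\int e^{\mathrm ist}f(t)\,dW(t),\qquad D_R(f,g):=\frac1{2R}\int_{-R}^RF_f(s)\,F_g(-s-v)\,ds-\widehat{fg}(-v).$$

Since $F_f$ is continuous in $L^2(P)$, we may use a jointly measurable version. Note that $\overline{F_f(s)}=F_f(-s)$. When $b=0$, the difference between the two sides of (2) is thus $D_R(\sigma_a,\sigma_a)$. None of the bounds below depends on $v$.

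*Step 1: a uniform bound.* The Itô isometry gives $E|F_f(s)|^2=\|f\|^2$ for all $s$. By the Cauchy–Schwarz inequality, the bilinear map $D_R$ satisfies

$$E|D_R(f,g)|\le2\|f\|\,\|g\|. \tag{4}$$

*Step 2: indicators.* Let $f=\mathbf 1_I$ and $g=\mathbf 1_J$, where $I,J$ are bounded intervals. Then $F_f$ and $F_g$ are jointly centered Gaussian, with $E[F_f(s)F_g(s')]=\widehat{fg}(s+s')$. Hence $Y(s):=F_f(s)F_g(-s-v)$ has mean $\widehat{fg}(-v)$ for every $s$. Isserlis' formula,

$$E[X_1X_2X_3X_4]=E[X_1X_2]E[X_3X_4]+E[X_1X_3]E[X_2X_4]+E[X_1X_4]E[X_2X_3],$$

extends to complex Gaussian variables by multilinearity. It gives the covariance

$$E\big[Y(s)\overline{Y(s')}\big]-|\widehat{fg}(-v)|^2=\widehat f(s-s')\,\widehat g(s'-s)+|\widehat{fg}(s+s'+v)|^2 .$$

By Cauchy–Schwarz and Plancherel, the modulus of the right side has integral at most $4\pi\sqrt{|I||J|}$ over $s\in\mathbb R$. Integrating in $s'\in[-R,R]$ and dividing by $4R^2$, we get

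$$E|D_R(\mathbf 1_I,\mathbf 1_J)|^2\le\frac{2\pi\sqrt{|I||J|}}{R}. \tag{5}$$

*Step 3: density.* A simple process is a finite sum $g=\sum_k\xi_k\mathbf 1_{J_k}$, where $J_k$ is a bounded interval and $\xi_k$ is bounded and measurable at its left endpoint. For such a process $F_g=\sum_k\xi_kF_{\mathbf 1_{J_k}}$. So, by (5),

$$D_R(g,g)=\sum_{k,l}\xi_k\xi_l\,D_R(\mathbf 1_{J_k},\mathbf 1_{J_l})\longrightarrow0\quad\text{in }L^1(P),\text{ uniformly in }v.$$

For $f\in\mathcal H$ we have $D_R(f,f)=D_R(g,g)+D_R(f-g,f)+D_R(g,f-g)$, and (4) gives

$$\limsup_{R\to\infty}\,\sup_vE|D_R(f,f)|\le2\|f-g\|\,(\|f\|+\|g\|).$$

Simple processes are dense in $\mathcal H$, so the left side is zero. Taking $f=\sigma_a$ proves the theorem for $b=0$.

*Step 4: the drift.* In general $\mathcal L(dp)(a+\mathrm is)=F_{\sigma_a}(s)+\widehat{b_a}(s)$. Plancherel's theorem gives $E\int_{\mathbb R}|\widehat{b_a}|^2ds=2\pi\|b_a\|^2$. By Cauchy–Schwarz, the three terms of (2) that contain $\widehat{b_a}$ have total $L^1(P)$ norm at most

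$$2\|\sigma_a\|\,\|b_a\|\sqrt{\pi/R}+\pi\|b_a\|^2/R\longrightarrow0. \qquad\square$$

**Proof of Remark 2.2.** The process $\sigma_a(t)\mathbf 1\{\int_{-\infty}^t\sigma_a^2\,du\le K\}$ belongs to $\mathcal H$. It coincides with $\sigma_a$ on an event whose probability tends to one as $K\to\infty$. Steps 1–3 therefore show that $D_R(\sigma_a,\sigma_a)\to0$ in probability, and that the averages of $|F_{\sigma_a}|^2$ over $[-R,R]$ and $[v-R,v+R]$ are bounded in probability. The corresponding averages of $|\widehat{b_a}|^2$ tend to zero a.s., by the Riemann–Lebesgue lemma. Cauchy–Schwarz removes the drift terms as before. $\square$

For the remaining proofs we need some notation. Consider Itô processes $dX=f\,dW+\beta\,du$ and $dY=g\,dW+\gamma\,du$ on a union of consecutive cells $I_i$, and a real deterministic matrix $A$ indexed by these cells. Define

$$Q_A(X,Y):=\sum_{i,j}A_{ij}\,\delta_i(X)\,\delta_j(Y)-\sum_jA_{jj}\int_{I_j}fg\,du,$$

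$$\|A\|_\Delta^2:=\sum_{i,j}A_{ij}^2\Delta_i\Delta_j,\qquad N(X):=\sup_u\|f(u)\|_4+\Big(E\int\beta^2du\Big)^{1/2},$$

where $\|\cdot\|_q$ is the norm of $L^q(P)$. Lemma B.1 states that, for an absolute constant $C$,

$$E|Q_A(X,Y)|\le C\,\|A\|_\Delta\,N(X)\,N(Y). \tag{6}$$

From now on, $w_j:=u_h(t-t_j)$ and $A_{ij}:=\varphi(R(t_i-t_j))\,w_j$. We take $n$ so large that $\rho\le h$ and $[t-2h,t+2h]\subset(t_0,t_n)$.

**Proof of Theorem 3.1.** Let $dX=e^{at_i}dp$ on $I_i$. Since $e^{at_i}\le e^{au}$ for $u\in I_i$, the hypotheses bound $N(X)$ uniformly in $n$. By definition,

$$\widehat\sigma_a^2(t)=S_n+Q_A(X,X),\qquad S_n:=\sum_jw_j\int_{I_j}e^{2at_j}\sigma^2(u)\,du. \tag{7}$$

The kernel $u_h$ has integral $1$ and total variation $2/h$. Hence $|\sum_jw_j\Delta_j-1|\le2\rho/h$. In particular, $\sum_jw_j\Delta_j\le3$ and $\sum_jw_j^2\Delta_j\le3/h$. It follows that

$$|S_n-\sigma_a^2(t)|\le3\sup_{s,u\in[t-2h,\,t+2h]}\big|e^{2as}\sigma^2(u)-\sigma_a^2(t)\big|+2\sigma_a^2(t)\,\frac\rho h, \tag{8}$$

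which tends to zero a.s. by continuity.

For $u\in I_i$ we have $|t_i-t_j|\ge|u-t_j|-\rho$. Since $|\varphi(x)|\le\min(1,1/|x|)$,

$$\sum_i\varphi^2\big(R(t_i-t_j)\big)\Delta_i\le2\rho+2\int_0^\infty\min\big(1,(Ry)^{-2}\big)\,dy=2\rho+\frac4R .$$

Therefore

$$\|A\|_\Delta^2\le\frac3h\Big(2\rho+\frac4R\Big). \tag{9}$$

This tends to zero, so $Q_A(X,X)\to0$ in $L^1(P)$ by (6). $\square$

**Proof of Theorem 3.2.** Put $\Delta:=T/n$, $\ell:=h/\Delta\to\infty$ and $\theta_n:=R\Delta\to\pi\tilde c$. Let $\mathcal I_n:=\{i:|t_i-t|\le2h\}$, and let $J_n$ be the union of the corresponding cells. Let $A'$ equal $A$ on $\mathcal I_n\times\mathcal I_n$ and zero elsewhere, and set $G_n:=\sqrt\ell\,Q_{A'}(W,W)$. We shall prove that

$$G_n\to\sqrt{\tfrac43(1+2\eta(c))}\,Z\quad\text{stably}, \tag{10}$$

$$\sqrt\ell\,\big(\widehat\sigma^2(t)-\sigma^2(t)\big)-\sigma^2(t)\,G_n\to0\quad\text{in probability}. \tag{11}$$

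Together these give the theorem.

*Step 1: the Gaussian form.* Put $\xi_i:=\delta_i(W)/\sqrt\Delta$ and $k_j:=hw_j\in[0,1]$. Then $G_n=\xi^\top B\xi-\operatorname{tr}B$, where

$$B_{ij}:=\ell^{-1/2}\,\varphi\big(\theta_n(i-j)\big)\,\frac{k_i+k_j}2,\qquad i,j\in\mathcal I_n .$$

Every eigenvalue of the symmetric matrix $B$ is bounded in modulus by the largest absolute row sum. This is at most

$$\ell^{-1/2}\sum_{|m|\le4\ell}|\varphi(\theta_nm)|=O(\ell^{-1/2}\log\ell)\to0.$$

Summing along diagonals gives

$$\operatorname{tr}B^2=\sum_{m\in\mathbb Z}\varphi^2(\theta_nm)\,c_{n,m},\qquad c_{n,m}:=\frac1\ell\sum_{j:\;j,\,j+m\in\mathcal I_n}\Big(\frac{k_j+k_{j+m}}2\Big)^2\le5 .$$

Since $|k_{j+m}-k_j|\le|m|/\ell$, for fixed $m$ the Riemann sum $c_{n,m}$ tends to $\int(1-|x|)_+^2\,dx=2/3$. Also $\varphi^2(\theta_nm)=O((1+m^2)^{-1})$ uniformly for large $n$. Dominated convergence and Lemma B.3 give $2\operatorname{tr}B^2\to\frac43(1+2\eta(c))$. Lemma B.2 now yields (10).

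*Step 2: freezing the volatility.* Truncating $\sigma$ and $b$ at $\pm K$ preserves the hypotheses. It leaves the expression in (11) unchanged on an event whose probability tends to one as $K\to\infty$. We may thus assume $|\sigma|,|b|\le K$, so that $N(p)\le K(1+\sqrt T)$.

Relations (7)–(9) hold with $a=0$ and $X=p$. From (8) and $\omega_\sigma(2h)\le2\omega_\sigma(h)$,

$$\sqrt\ell\,|S_n-\sigma^2(t)|\le12K\sqrt\ell\,\omega_\sigma(h)+2K^2/\sqrt\ell\to0\quad\text{in probability}.$$

A nonzero entry of $A-A'$ has $|t_j-t|<h$ and $|t_i-t|>2h$, hence $|i-j|>\ell$. Consequently

$$\|A-A'\|_\Delta^2\le\frac3h\,\Delta\sum_{|m|>\ell}(\theta_nm)^{-2}=O(\ell^{-2}),$$

and (6) shows that $\sqrt\ell\,Q_{A-A'}(p,p)\to0$ in $L^1(P)$.

It remains to treat $Q_{A'}(p,p)$, which involves only the window $J_n$. Let $\tau_n$ be its left endpoint and put $dY=\sigma(\tau_n)\,dW$ on $J_n$. On this window $N(Y)\le K$ and, by continuity and bounded convergence,

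$$N(p-Y)\le\Big\|\sup_{u\in J_n}|\sigma(u)-\sigma(\tau_n)|\Big\|_4+K|J_n|^{1/2}\to0 .$$

By (9), $\sqrt\ell\,\|A'\|_\Delta$ is bounded. Hence (6) gives

$$\sqrt\ell\,Q_{A'}(p,p)-\sigma^2(\tau_n)\,G_n=\sqrt\ell\,\big[Q_{A'}(p-Y,p)+Q_{A'}(Y,p-Y)\big]\to0\quad\text{in }L^1(P).$$

Finally, $\sigma^2(\tau_n)\to\sigma^2(t)$ a.s., and $G_n$ is bounded in probability by (10). This proves (11). $\square$

## Appendix B. Auxiliary lemmas

**Lemma B.1.** *Inequality (6) holds whenever $N(X)$ and $N(Y)$ are finite.*

**Proof.** By homogeneity assume $N(X),N(Y)\le1$. Split $\delta_i(X)=x_i+x_i'$ and $\delta_i(Y)=y_i+y_i'$ into stochastic integral and drift parts. We use the Burkholder–Davis–Gundy inequality $\|\int\psi\,dW\|_4^2\le C\|\int\psi^2du\|_2$ (Revuz and Yor, 1999, Chapter IV). With Minkowski's inequality it gives, for real numbers $c_i$,

$$\Big\|\sum_ic_ix_i\Big\|_4^2\le C\sum_ic_i^2\Delta_i , \tag{12}$$

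and likewise for $y$. The part of $Q_A(X,Y)$ without drift is $\sum_jM_j$, where

$$M_j:=y_j\sum_{i<j}A_{ij}x_i+x_j\sum_{i<j}A_{ji}y_i+A_{jj}\Big(x_jy_j-\int_{I_j}fg\,du\Big).$$

The $M_j$ are martingale differences, by the conditional Itô isometry. Hölder's inequality and (12) give

$$EM_j^2\le C\Delta_j\sum_{i\le j}(A_{ij}^2+A_{ji}^2)\Delta_i .$$

Thus $E(\sum_jM_j)^2\le C\|A\|_\Delta^2$.

The rest of $Q_A(X,Y)$ is

$$\sum_ix_i'\sum_jA_{ij}\delta_j(Y)+\sum_jy_j'\sum_iA_{ij}x_i .$$

By Cauchy–Schwarz, $E\sum_i(x_i')^2/\Delta_i\le E\int\beta^2du\le1$. The isometry and Cauchy–Schwarz also give $E(\sum_jc_j\delta_j(Y))^2\le\sum_jc_j^2\Delta_j$. So the first sum has $L^1(P)$ norm at most

$$\Big(E\sum_i\frac{(x_i')^2}{\Delta_i}\Big)^{1/2}\Big(\sum_i\Delta_i\,E\Big(\sum_jA_{ij}\delta_j(Y)\Big)^2\Big)^{1/2}\le\|A\|_\Delta .$$

The second sum is bounded in the same way. $\square$

**Lemma B.2.** *Let $\xi^n$ be the vector of standardized increments of $W$ over the cells of a deterministic interval $J_n$ that shrinks to $t\in(0,T)$. Let $B_n$ be deterministic real symmetric matrices whose operator norms tend to zero, with $2\operatorname{tr}B_n^2\to V\in(0,\infty)$. Then $G_n:=(\xi^n)^\top B_n\xi^n-\operatorname{tr}B_n$ converges stably to $\sqrt V\,Z$, with $Z$ as in Theorem 3.2.*

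**Proof.** Diagonalizing $B_n$ gives $G_n=\sum_k\lambda_k(\zeta_k^2-1)$, where the $\zeta_k$ are independent standard normal variables. The variance $2\sum_k\lambda_k^2$ tends to $V$, and $\sum_k\lambda_k^4\le\max_k\lambda_k^2\,\operatorname{tr}B_n^2\to0$. By Lyapunov's theorem, $G_n\to\mathcal N(0,V)$ in law.

Let $\mathcal G_\varepsilon$ be generated by the increments of $W$ over intervals disjoint from $(t-\varepsilon,t+\varepsilon)$. By continuity of $W$, these $\sigma$-fields increase as $\varepsilon\downarrow0$ to the $\sigma$-field $\mathcal G$ generated by all increments. The variable $G_n$ is $\mathcal G$-measurable, and it is independent of $\mathcal G_\varepsilon$ for large $n$. Hence, for every bounded random variable $U$ and real $x$,

$$\limsup_n\big|E[Ue^{\mathrm ixG_n}]-E[U]\,E[e^{\mathrm ixG_n}]\big|\le E\big|E[U\mid\mathcal G]-E[U\mid\mathcal G_\varepsilon]\big| .$$

The right side tends to zero with $\varepsilon$, by martingale convergence. Thus $E[Ue^{\mathrm ixG_n}]\to E[U]\,e^{-Vx^2/2}$, which is the asserted stable convergence. $\square$

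**Lemma B.3.** *For every $c>0$, $\ \sum_{m\in\mathbb Z}\varphi^2(\pi\tilde c\,m)=1+2\eta(c)$.*

**Proof.** For $x\in[0,1)$, let $q(x)$ be the number of integers $l$ with $|x+l|\le\tilde c/2$. Its $m$-th Fourier coefficient is

$$\int_{-\tilde c/2}^{\tilde c/2}e^{-2\pi\mathrm imx}dx=\tilde c\,\varphi(\pi\tilde c\,m).$$

Almost everywhere $q$ equals $\lfloor\tilde c\rfloor$ or $\lfloor\tilde c\rfloor+1$, and its mean is $\tilde c$. Its variance is therefore $r(1-r)$. Parseval's identity gives

$$\tilde c^{\,2}\sum_m\varphi^2(\pi\tilde c\,m)=\int_0^1q^2\,dx=\tilde c^{\,2}+r(1-r). \qquad\square$$

## References

Aldous, D.J., Eagleson, G.K., 1978. On mixing and stability of limit theorems. Ann. Probab. 6, 325–331.

Azmoodeh, E., Valkeila, E., 2013. Spectral characterization of the quadratic variation of mixed Brownian–fractional Brownian motion. Stat. Inference Stoch. Process. 16, 97–112. arXiv:1005.4349.

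Clément, E., Gloter, A., 2011. Limit theorems in the Fourier transform method for the estimation of multivariate volatility. Stoch. Process. Appl. 121, 1097–1124.

Curato, I.V., Mancino, M.E., Recchioni, M.C., 2018. Spot volatility estimation using the Laplace transform. Econom. Stat. 6, 22–43.

de Jong, P., 1987. A central limit theorem for generalized quadratic forms. Probab. Theory Relat. Fields 75, 261–277.

Dzhaparidze, K., Spreij, P., 1994. Spectral characterization of the optional quadratic variation process. Stoch. Process. Appl. 54, 165–174.

Isserlis, L., 1918. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. Biometrika 12, 134–139.

Jacod, J., 1997. On continuous conditional Gaussian martingales and stable convergence in law. In: Séminaire de Probabilités XXXI, Lecture Notes in Mathematics 1655. Springer, pp. 232–246.

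Jacod, J., Protter, P., 2012. Discretization of Processes. Springer.

Malliavin, P., Mancino, M.E., 2002. Fourier series method for measurement of multivariate volatilities. Finance Stoch. 6, 49–61.

Malliavin, P., Mancino, M.E., 2009. A Fourier transform method for nonparametric estimation of multivariate volatility. Ann. Stat. 37, 1983–2010.

Mancino, M.E., Mariotti, T., Toscano, G., 2022. Asymptotic normality for the Fourier spot volatility estimator in the presence of microstructure noise. arXiv:2209.08967.

Rényi, A., 1958. On mixing sequences of sets. Acta Math. Acad. Sci. Hungar. 9, 215–228.

Revuz, D., Yor, M., 1999. Continuous Martingales and Brownian Motion, third ed. Springer.
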